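# How Far the Correction Step Accelerates the Primal Dual Fixed Point Method on Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Zhang proposed an inertial variant (iPDFP) and a prediction correction variant (PC-PDFP) of the primal dual fixed point method (PDFP). They proved convergence and observed acceleration numerically. We study how much acceleration is possible on consistent linear systems $Bx=b$ with condition number $\kappa$. Cost is the asymptotic number of iterations per digit, in exact arithmetic, from the worst initial point. For all admissible parameters, PDFP and iPDFP cost at least $c\kappa^2$, and PC-PDFP costs at least $c\kappa^{4/3}$ as soon as two singular values lie in $[\|B\|/4,3\|B\|/4]$. The exponent $4/3$ is sharp. If the nonzero singular values are distinct, PC-PDFP with suitable fixed parameters costs at most $C_n\kappa^{4/3}\log^2\kappa$, where $C_n$ depends only on the rank $n$. Under the same assumption, other parameters give $C\kappa^{2-1/48}$ with an absolute constant. With repeated singular values the cost can return to order $\kappa^2$.

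## 1 Introduction

Our starting point is the composite problem
$$\min_{x\in\mathbb R^d} f(x)+g(Bx), \tag{1.1}$$
with $f$ convex and smooth, $g$ proper, closed and convex, and $B\in\mathbb R^{m\times d}$. The primal dual fixed point method (PDFP) [4, 9] solves it using only $\nabla f$, the proximity operator of $g$, and products with $B$ and $B^T$. Zhu and Zhang [12] gave two modifications. The first, iPDFP, adds inertia. The second, PC-PDFP, uses a PDFP step as a prediction and then takes the adaptive correction step of He, Liao and Wang [6]. Their theorems establish convergence without rates. In their experiments PC-PDFP generally needs the fewest iterations.

We ask how far these theorems can be strengthened towards a proof of acceleration. We use the standard test case for primal dual methods,
$$f=0,\qquad g=\iota_{\{b\}},\qquad b\in\operatorname{range}B, \tag{1.2}$$
where $\iota$ denotes an indicator function. This is the bilinear saddle point formulation of $Bx=b$. Normalize the nonzero singular values of $B$ as $s_1\le\dots\le s_n=1$, and put $\kappa=1/s_1$.

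On bilinear problems, the last iterate of the primal dual hybrid gradient method needs order $\kappa^2$ iterations per digit, and averaging with restarts reduces this to order $\kappa$ [3]. The dual step size of PDFP can be enlarged only by a constant factor [8]. PC-PDFP has no memory, averaging or restart, and a one-step estimate such as the Fejér inequality of [12] cannot give a bound better than order $\kappa^2$ (Remark 2.1). We know of no better bound for it.

For large $\kappa$, we prove the following bounds on the asymptotic number of iterations per digit. The lower bounds hold for all admissible parameters. Each upper bound holds for one explicit choice.

| Method | Singular values | Initial point | Iterations per digit |
|---|---|---|---|
| PDFP, iPDFP | arbitrary | almost every | $\ge c\kappa^2$ |
| PC-PDFP | two lie in $[\frac14,\frac34]$ | worst | $\ge c\kappa^{4/3}$ |
| PC-PDFP | distinct | every | $\le C_n\kappa^{4/3}\log^2\kappa$ |
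| PC-PDFP | distinct | every | $\le C\kappa^{2-1/48}$ |
| PC-PDFP | $s_1<s_2$ | almost every | $\le C_n\kappa\log\kappa$ |
| PC-PDFP | $s_1$ and one in $[\frac14,\frac34]$ are repeated | worst | $\ge c\kappa^2$ |

The gain comes from a particular feature of the scheme in [12]. Its correction is computed in the Euclidean norm, whatever the ratio of the primal and dual step sizes. When this ratio is large, the slowest component of the error rotates between the primal and dual spaces, and the correction step sweeps through a wide range. If this component is alone, the reciprocal steps approximately follow the arcsine law, as Chebyshev steps do. The main work is to show that the other components, which the long steps amplify, cannot destroy the sweep.

Chebyshev steps go back to Young [11], and steps prescribed according to the arcsine law are studied in [2, 10]. We borrow from this literature the fact that the arcsine law has constant logarithmic potential on its support. On (1.2), PC-PDFP is a relaxed minimal residual iteration, GMRES(1), for a matrix that is in general not normal. Worst-case factors of GMRES(1) for symmetric and shifted skew-symmetric matrices are found in [7]. In two dimensions, the reduction of its residual directions to a rotation appears in [13]. Our constant-step orbits and the approximate monotonicity (A.6) adapt ideas of Akaike [1] and Forsythe [5].

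Section 2 recalls the algorithms and reduces them to block form. Section 3 contains the lower and upper bounds, and Section 4 gives examples. The technical lemmas are proved in the Appendix.

## 2 Algorithms

Let $M=I-\lambda BB^T$ and $\Omega=\mathbb R^d\times\operatorname{dom}g^*$, and let $\Omega^*$ be the set of saddle points. One PDFP step maps $u=(x,p)$ to $Tu=(\tilde x,\tilde p)$, where
$$\tilde p=\operatorname{Prox}_{\frac\lambda\gamma g^*}\Big(\tfrac\lambda\gamma B(x-\gamma\nabla f(x))+Mp\Big),\qquad \tilde x=x-\gamma\nabla f(x)-\gamma B^T\tilde p .$$
In this notation the two schemes of [12] are as follows.

> **Algorithm 1 (iPDFP).** Set $u_{-1}=u_0$ and $u_{k+1}=T\big(u_k+\theta_k(u_k-u_{k-1})\big)$.

> **Algorithm 2 (PC-PDFP).** Predict $\tilde u_k=Tu_k$ and form
> $$d_1=\begin{pmatrix}\nabla f(\tilde x_k)-\nabla f(x_k)+\frac1\gamma(x_k-\tilde x_k)\\ \frac\gamma\lambda M(p_k-\tilde p_k)\end{pmatrix},\qquad d_2\in\begin{pmatrix}\nabla f(\tilde x_k)+B^T\tilde p_k\\ \partial g^*(\tilde p_k)-B\tilde x_k\end{pmatrix}.$$
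> With $\alpha_k=\langle u_k-\tilde u_k,d_1\rangle/\|d_1\|^2$, correct by
> $$u_{k+1}=P_\Omega\big(u_k-\eta\alpha_k((1-t)d_1+td_2)\big).$$

From now on we assume (1.2). Replacing $(B,b,\gamma,\lambda)$ by $(B/L,b/L,\gamma L,\lambda L^2)$ does not change the iterates, so we take $\|B\|=1$.

**Definition 2.1.** *The parameters are admissible if $\gamma>0$, $0<\lambda<1$, $0\le\theta_k\le\frac13$, $1\le\eta<2$ and $0\le t\le1$. The rate from $u_0$ and the worst-case rate are*
$$r(u_0)=\liminf_{k\to\infty}-\frac1k\log\operatorname{dist}(u_k,\Omega^*),\qquad r_*=\inf_{u_0}r(u_0).$$

These parameters include all those covered by the theorems of [12]. The number of iterations per digit is proportional to $1/r$, and $r=\infty$ if a solution is reached. The positive constants $c,C,\kappa_0$, and those in $O(\cdot)$ and $\asymp$, are absolute. The constants $c_n,C_n$ depend only on $n$.

**Lemma 2.1.** *After a translation, an orthogonal change of coordinates and the removal of constant coordinates, we have $u_k\in\mathbb R^{2n}$ and $\operatorname{dist}(u_k,\Omega^*)=\|u_k\|$. Let $A=A_1\oplus\dots\oplus A_n$, where*
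$$A_i=\begin{pmatrix}\gamma&-1/s_i\\ 1/s_i&\sigma_i\end{pmatrix},\qquad \sigma_i=\frac{\lambda}{\gamma(1-\lambda s_i^2)},\qquad \det A_i=\frac1{s_i^2(1-\lambda s_i^2)}. \tag{2.1}$$
*For PC-PDFP, the vectors $w_k=A^{-1}u_k$ satisfy*
$$w_{k+1}=(I-h_kA^{-1})w_k,\qquad h_k=\eta\,\frac{\langle Aw_k,w_k\rangle}{\|w_k\|^2}. \tag{2.2}$$

*Proof.* Translate so that $b=0$, and hence $g^*=0$. The components in $\Omega^*=\ker B\times\ker B^T$ stay constant and do not affect the others. We may therefore assume $B=\operatorname{diag}(s_i)$.

The prediction satisfies $x-\tilde x=\gamma B^T\tilde p$ and $M(p-\tilde p)=-\frac\lambda\gamma B\tilde x$. Thus $d_1=d_2=(B^T\tilde p,-B\tilde x)=:w$, and solving for $(x,p)$ gives $u=Aw$. Since $\langle\tilde u,w\rangle=0$, the correction is $u_{k+1}=u_k-h_kw_k$. ∎

The next lemma describes a slowly rotating block. Let $J$ be the rotation of the plane by $\pi/2$.

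**Lemma 2.2.** *Let $\mu=\max\{\gamma,\sigma_i\}$, and suppose that $\xi=\mu s_i$ is sufficiently small. Let $0<h\le2\mu$, $e=(-\sin\phi,\cos\phi)$ and $e'=(I-hA_i^{-1})e$. Then*
$$e'=e+hs_iJe+O(\xi hs_i).$$
*In particular $\|e'\|=1+O(\xi hs_i)$, and the angle increases by $hs_i(1+O(\xi))$. Moreover, the function*
$$q(\phi)=\langle A_ie,e\rangle=\gamma\sin^2\phi+\sigma_i\cos^2\phi$$
*satisfies $\int_0^\pi d\phi/q=\pi/\sqrt{\gamma\sigma_i}$, and $\sqrt q$ is $\sqrt\mu$-Lipschitz. If $h\le2q(\phi)$, then $q$ varies by a factor $1+O(\xi)$ over the angle swept.*

*Proof.* The expansion follows from
$$A_i^{-1}=\frac{s_i^2}{1+\gamma\sigma_is_i^2}\Big(\operatorname{diag}(\sigma_i,\gamma)-\frac1{s_i}J\Big).$$
The integral and the Lipschitz bound are elementary. If $h\le2q$, then $\sqrt q$ changes by at most $2\sqrt\mu\,hs_i\le4\xi\sqrt q$. ∎

**Remark 2.1.** By (2.2),
$$\|u_{k+1}\|^2=\|u_k\|^2-\eta(2-\eta)\frac{\langle Aw_k,w_k\rangle^2}{\|w_k\|^2}.$$
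Let $\kappa\ge2$, so that $\gamma\sigma_1\le2$. If $w_k$ is the coordinate vector belonging to the smaller diagonal entry of $A_1$, then $\|u_{k+1}\|^2\ge(1-2/\kappa^2)\|u_k\|^2$. Any better rate must therefore come from the interaction of many steps.

## 3 Convergence analysis

### 3.1 Lower bounds

The first theorem limits the rate of both schemes.

**Theorem 3.1.** *Let $\kappa\ge\kappa_0$. The following statements hold for all admissible parameters.*

*(a) PDFP and iPDFP have $r(u_0)\le5\kappa^{-2}$ whenever the first block of $u_0$ is nonzero.*

*(b) If at least two singular values lie in $[\frac14,\frac34]$, then PC-PDFP has $r_*\le C\kappa^{-4/3}$.*

*(c) If $s_1=s_2$ and some singular value in $[\frac14,\frac34]$ is repeated, then PC-PDFP has $r_*\le C\kappa^{-2}$.*

The proof uses orbits on which the adaptive step is constant. We say that $A$ *acts as $\zeta$* on an invariant subspace if that subspace is isometric to $\mathbb R$ or $\mathbb C$ and $A$ is multiplication by $\zeta$ on it.

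**Lemma 3.1.** *Suppose that $A$ acts as $\zeta$ and $\zeta'$ on two orthogonal subspaces. Then for some $h>0$ there is a nonzero orbit of (2.2) with*
$$\|u_k\|=\max\{|1-h/\zeta|,\,|1-h/\zeta'|\}^k\,\|u_0\|.$$

*Proof.* Put a fraction $\nu$ of $\|w_0\|^2$ in the first subspace and the rest in the second. The step is then $h(\nu)=\eta(\nu\operatorname{Re}\zeta+(1-\nu)\operatorname{Re}\zeta')$. Define
$$\Delta(\nu)=|1-h(\nu)/\zeta|-|1-h(\nu)/\zeta'|.$$
Take $\nu=1$ if $\Delta(1)\ge0$, and $\nu=0$ if $\Delta(0)\le0$. If neither holds, take a zero of $\Delta$. In each case the iteration preserves $\nu$. ∎

*Proof of Theorem 3.1.* **(a)** The first block of $T$ has eigenvalues $1/(1\pm\mathrm i\omega)$, where
$$\omega^2=\frac{\lambda s_1^2}{1-\lambda s_1^2}\le\frac1{\kappa^2-1}.$$
The corresponding complex coordinate of $u_k$ satisfies
$$(1+\mathrm i\omega)\beta_{k+1}=\beta_k+\theta_k(\beta_k-\beta_{k-1}),\qquad \beta_{-1}=\beta_0\ne0.$$
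Put $\delta_k=\beta_{k-1}/\beta_k-1$. Then $\delta_0=0$ and
$$\delta_{k+1}=\frac{\mathrm i\omega+\theta_k\delta_k}{1-\theta_k\delta_k}=\mathrm i\omega+\theta_k\delta_k+\theta_k\delta_k\delta_{k+1}.$$
For $\omega\le\frac14$, induction gives $|\delta_k|\le2\omega$ from the first expression and $|\operatorname{Re}\delta_k|\le2\omega^2$ from the second. Hence $|\beta_{k-1}/\beta_k|^2\le1+8\omega^2$, and $r(u_0)\le4\omega^2\le5\kappa^{-2}$.

**(b)** By (2.1), every block with $s_i\in[\frac14,\frac34]$ satisfies
$$\det A_i\le18,\qquad \operatorname{tr}A_i\ge\operatorname{tr}A_1\ge\mu:=\max\{\gamma,\sigma_1\}. \tag{3.1}$$

Suppose first that $\mu\ge\kappa^{2/3}$. Each such block then has real eigenvalues, one at least $\mu/2$ and one at most $36/\mu$. Take the large eigenvalue $\zeta$ of one block and the small eigenvalue $\zeta'$ of another. Their eigenvectors are orthogonal. If $|1-h/\zeta'|\le1$, then $h\le72/\mu$, and so $|1-h/\zeta|\ge1-144/\mu^2$. Lemma 3.1 gives $r_*\le C\mu^{-2}\le C\kappa^{-4/3}$.

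Suppose next that $\mu<\kappa^{2/3}$, and start in the first block. Then $h_k=\eta q(\phi_k)$, and Lemma 2.2 applies with $\xi\le\kappa^{-1/3}$. Each step increases $\int d\phi/q$ by at most $Cs_1$. An angle of $\pi$ requires an increase of $\pi/\sqrt{\gamma\sigma_1}\ge\pi/\sqrt2$. Thus $k$ steps sweep an angle of at most $\pi+Cks_1$, which means $\sum_{l<k}h_l\le C(k+\kappa)$. Since $\|w_{l+1}\|\ge(1-C\mu s_1^2h_l)\|w_l\|$, we obtain $r(u_0)\le C\mu s_1^2\le C\kappa^{-4/3}$.

**(c)** A repeated block $A_i\oplus A_i$ is the complexification of $A_i$. Hence $A$ acts as each eigenvalue of $A_i$ on a subspace of this pair of blocks.

Choose an eigenvalue $\zeta$ of $A_1$ with
$$\operatorname{Re}\frac1\zeta\le\frac{\operatorname{tr}A_1}{2\det A_1}\le\frac{\operatorname{tr}A_1}{2\kappa^2}.$$
In the repeated block with $s_i\in[\frac14,\frac34]$, let $\zeta'$ be an eigenvalue of smallest real part. Whether or not it is real,
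$$\operatorname{Re}\zeta'\le\frac{2\det A_i}{\operatorname{tr}A_i}\le\frac{36}{\operatorname{tr}A_1}.$$
If $|1-h/\zeta'|\le1$, then $h\le2\operatorname{Re}\zeta'$, and so $|1-h/\zeta|\ge1-36/\kappa^2$. Lemma 3.1 finishes the proof. ∎

### 3.2 Acceleration of PC-PDFP

The second theorem shows that the exponent $4/3$ is attained.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ such that the following holds for PC-PDFP with $\eta=1$, $\lambda=\frac12$ and $\kappa\ge\kappa_0$.*

*(a) If $s_1<\dots<s_n$ and $\gamma=\kappa^{2/3}$, then*
$$r_*\ge c_n\,\kappa^{-4/3}(\log\kappa)^{-2}.$$
*The logarithmic factor can be omitted if $s_2\ge\kappa^{-2/3}$.*

*(b) If $s_1<\dots<s_n$ and $\gamma=\kappa^{1/4}$, then $r_*\ge c\,\kappa^{-2+1/48}$.*

*(c) If $s_1<s_2$ and $\gamma=c_0\kappa/\log\kappa$, then $r(u_0)\ge c_n/(\kappa\log\kappa)$ whenever the first block of $u_0$ is nonzero.*

The proof needs some notation and five lemmas. For the rest of this section and in the Appendix, $\eta=1$, $\lambda=\frac12$ and $\gamma\ge10$.

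Blocks that vanish initially stay zero, so we delete those preceding the first nonzero block of $w_0$. Let $s$ be the singular value of that block. **We divide $A$ and all $h_k$ by $\gamma$**, which preserves (2.2). The first remaining block becomes
$$\begin{pmatrix}1&-1/\xi\\ 1/\xi&a\end{pmatrix},\qquad \xi=\gamma s,\qquad a=\frac1{\gamma^2(2-s^2)}\asymp\gamma^{-2}.$$
All diagonal entries of $A$ lie in $[a,1]$. Hence so do all steps $h_k$ and all real eigenvalues.

**Definition 3.1.** *An eigenvalue of $A$ is stiff if it is real and smaller than $(1+a)/2$. The stiff space is the span of the corresponding eigenvectors.*

Every block has trace at least $1+a$, so it has at most one stiff eigenvalue. Thus the stiff space has an orthonormal eigenbasis. We write $y_i$ for the coordinates in this basis and $\zeta_i$ for the eigenvalues.

**Lemma 3.2.** *For any multiplicities of the singular values, $r(u_0)\ge c\min\{s^2,\gamma^{-2}\}$.*

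For the remaining lemmas we assume, with $c_0$ sufficiently small, that
$$s\text{ is simple}\qquad\text{and}\qquad\xi\log\gamma\le c_0. \tag{3.2}$$
The first block then has nonreal eigenvalues. A stiff eigenvalue is at least the determinant of its block, which is at least $2/\gamma^2$. Therefore
$$3a\le\zeta_i\le0.51. \tag{3.3}$$

Let $\mathcal K$ be the compact set of vectors $e+y$, where $e=(-\sin\phi,\cos\phi)$ lies in the first block, $y$ lies in the stiff space, and $\|Ay\|^2\le2$. On $\mathcal K$ the step is
$$h=\frac{q+\sum_i\zeta_iy_i^2}{1+\sum_iy_i^2},\qquad q=\sin^2\phi+a\cos^2\phi. \tag{3.4}$$
The *normalized iteration* is (2.2) followed by division by the norm of the first block.

**Lemma 3.3.** *The normalized iteration maps $\mathcal K$ into itself, and*
$$r(u_0)\ge\frac{\xi^2}4\,\inf\mathbb E[h(1-h)],$$
*where the infimum is over its ergodic invariant probability measures on $\mathcal K$.*

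Along an orbit in $\mathcal K$, Lemma 2.2 gives
$$\phi_{k+1}-\phi_k=\xi h_k(1+O(\xi)). \tag{3.5}$$
A *turn* consists of the steps whose initial angles lie in one interval $[-\frac\pi2,\frac\pi2)+j\pi$. Within a turn we subtract $j\pi$ from the angle. The steps with $\phi_k<0$ form the *descent*, during which $q_k=q(\phi_k)$ decreases. The others form the *ascent*.

Let $Z$ be the set of stiff eigenvalues whose coordinates do not vanish identically on the orbit. We call $\zeta\in Z$ *awake* at step $k$ of a descent if
$$800\,\xi\sum_{l<k}h_l^{1/4}>\zeta^{-1/4},$$
where the sum runs over the earlier steps of that descent. Larger eigenvalues wake first.

**Lemma 3.4.** *On every orbit in $\mathcal K$, from the second complete turn on:*

- *$h_k\le1.6\,q_k$ at every step;*
- *$h_k\ge q_k/2$ in the ascent;*
- *$h_k\ge\frac12\min\big(\{q_k\}\cup\{\zeta\in Z:\zeta\text{ is awake}\}\big)$ in the descent.*

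**Lemma 3.5.** *Every ergodic invariant measure on $\mathcal K$ satisfies $\mathbb Eh\ge c_n\sqrt a$.*

**Lemma 3.6.** *If also $\xi\le\gamma^{-11/4}$, then every such measure satisfies $\mathbb Eh\ge c\,a^{23/24}$.*

These lemmas are proved in the Appendix.

*Proof of Theorem 3.2.* **STEP I.** Assume (3.2). By (3.5), the sum of the steps in a turn is of order $1/\xi$. A fixed proportion of it comes from steps with $|\phi_k|\le\pi/6$, and these have $h_k\le\frac12$ by Lemma 3.4. Birkhoff's ergodic theorem therefore gives $\mathbb E[h(1-h)]\ge c\,\mathbb Eh$. Lemmas 3.3, 3.5 and 3.6 now yield
$$r(u_0)\ge c_n\gamma s^2, \tag{3.6}$$
$$r(u_0)\ge c\,\gamma^{1/12}s^2\qquad\text{if }s\le\gamma^{-15/4}. \tag{3.7}$$

**STEP II.** We insert the three values of $\gamma$, using $s\ge1/\kappa$.

For (a), if (3.2) holds, then (3.6) gives $r(u_0)\ge c_n\kappa^{-4/3}$. Otherwise $s>c_0/(\gamma\log\gamma)$, and Lemma 3.2 gives $r(u_0)\ge c(\gamma\log\gamma)^{-2}$. If $s_2\ge\kappa^{-2/3}$, then either $s=s_1$ and (3.2) holds, or $s\ge1/\gamma$. No logarithm appears in these two cases.

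For (b), if $s\le\gamma^{-15/4}$, then (3.2) holds and (3.7) gives the claim. Otherwise Lemma 3.2 gives $r(u_0)\ge c\kappa^{-15/8}$, which is stronger.

For (c), we have $s=s_1$ and (3.2) holds, so (3.6) applies. ∎

## 4 Examples

Let $r_{\rm opt}$ be the supremum of $r_*$ over the admissible parameters of PC-PDFP on (1.2).

### 4.1 A diagonal system and two copies of it

For $B=\operatorname{diag}(1/\kappa,\frac13,\frac12,1)$, Theorems 3.1(b) and 3.2(a) give the exact order
$$r_{\rm opt}\asymp\kappa^{-4/3}.$$
For $B\oplus B$, Theorem 3.1(c) and Lemma 3.2 give $r_{\rm opt}\asymp\kappa^{-2}$. Solving two uncoupled copies together is thus slower, in the worst case, by a factor of order $\kappa^{2/3}$ than solving them separately. The copies interact only through the scalar $\alpha_k$.

### 4.2 Difference operators

Let $B$ be the $(d-1)\times d$ difference matrix used in [12, Section 4.1]. Before normalization its singular values are $2\sin(\pi i/(2d))$ for $1\le i<d$. They are distinct, and $\kappa\asymp d$. For large $d$,
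$$c\,d^{-2+1/48}\le r_{\rm opt}\le C\,d^{-4/3}.$$
Hence PC-PDFP is polynomially faster on this system than every admissible iPDFP.

With periodic boundary conditions the singular values are $2\sin(\pi i/d)$, and those with indices $i$ and $d-i$ coincide. In that case $r_{\rm opt}\asymp d^{-2}$.

## 5 Conclusions

On linear systems, admissible inertia leaves the exponent $2$ of PDFP unchanged. For matrices of any fixed rank $n\ge4$ with distinct singular values, the correction step lowers the worst-case exponent to exactly $4/3$. The best exponent that is uniform in the rank lies between $4/3$ and $2-1/48$, and we have not determined it.

The upper bounds are asymptotic, and the initial transient depends on the gaps between singular values. They also assume exact arithmetic. Some components become exponentially small and then grow back, as with monotonically ordered Chebyshev steps, so we do not expect the gain to survive rounding for large $\kappa$. In particular, we do not claim that it explains the experiments in [12].

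## Appendix

Below, $C'$ denotes constants that may depend on $A$ and $u_0$. They do not affect rates.

*Proof of Lemma 3.2.* A nonstiff eigenvalue has $2\operatorname{Re}\zeta\ge1+a$. For $h\in[a,1]$ it follows that
$$|1-h/\zeta|^2\le1-\frac{h(1+a-h)}{|\zeta|^2},\qquad h(1+a-h)\ge a. \tag{A.1}$$
If $\zeta$ is real, then $|\zeta|\le1$. Otherwise $|\zeta|^{-2}=\gamma^2s_i^2(1-s_i^2/2)$, which is strictly increasing in $s_i$ and at least $\xi^2/2$.

Jordan blocks cause no difficulty. For each $\varepsilon>0$ there is a norm on such a block in which $\|I-hA^{-1}\|\le|1-h/\zeta|+\varepsilon$ for all $h\in[a,1]$. Hence the nonstiff spectral component $z_k$ of $w_k$ satisfies
$$\|z_k\|^2\le C'\exp(-ca\min\{\xi^2,1\}k).$$

The form $\langle Av,v\rangle-\|Av\|^2$ is positive definite on the stiff space. Therefore
$$\langle Av,v\rangle\ge\|Av\|^2-C'\|z\|^2\qquad\text{whenever }v=y+z\text{ with }y\text{ stiff}. \tag{A.2}$$
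It follows that
$$\|Aw_{k+1}\|^2=\|Aw_k\|^2-h_k\langle Aw_k,w_k\rangle\le(1-a)\|Aw_k\|^2+C'\|z_k\|^2 .$$
Thus $r(u_0)\ge ca\min\{\xi^2,1\}$, as claimed. ∎

*Proof of Lemma 3.3.* Write $w_k=e_k+y_k+z_k$ for the first block, the stiff component and the remaining spectral component. Let $\epsilon\in[\xi^2/2,\xi^2]$ be the reciprocal determinant of the first block. For this block the first inequality in (A.1) is an equality. So, up to factors bounded above and below,
$$\|e_k\|^2\quad\text{equals}\quad\prod_{l<k}\big(1-\epsilon h_l(1+a-h_l)\big). \tag{A.3}$$
Since $s$ is simple, the eigenvalues belonging to $z_k$ satisfy $|\zeta|^{-2}>\epsilon$. By (A.1), $\|z_k\|/\|e_k\|\to0$.

Put $v_k=y_k+z_k$, which is orthogonal to $e_k$. The definition of $h_k$ and (A.2) give
$$\begin{aligned}\|Av_{k+1}\|^2&=\|Av_k\|^2-h_k\langle Av_k,v_k\rangle+h_k(q_k-h_k)\|e_k\|^2\\ &\le(1-h_k)\|Av_k\|^2+h_k\big(\|e_k\|^2+C'\|z_k\|^2\big).\end{aligned}$$
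By Lemma 2.2, $\|e_{k+1}\|^2\ge(1-h_k/2)\|e_k\|^2$. Thus $R_k=\|Av_k\|^2/\|e_k\|^2$ satisfies
$$R_{k+1}\le\frac{(1-h_k)R_k+\frac{h_k}2\,(2+o(1))}{1-h_k/2},$$
and the term $o(1)$ is absent when $z_k=0$. Hence $\mathcal K$ is invariant. Since $h_k\ge a$, we also get $\limsup R_k\le2$.

The normalized orbit is therefore bounded, and its limit points lie in $\mathcal K$. Every weak limit of its empirical measures is an invariant measure on $\mathcal K$. The claim follows from (A.3) and the ergodic decomposition. ∎

*Proof of Lemma 3.4.* Put
$$N_i=\frac1{\xi\sqrt{\zeta_i}},\qquad L_i(l,k)=\sum_{j=l}^{k-1}\log|1-h_j/\zeta_i|.$$
Call coordinate $i$ *negligible* at step $k$ if $L_i(l,k)\le-N_i/200$ for some $l<k$ with $\phi_k-\phi_l\le2\pi$.

**STEP I: negligible coordinates.** On $\mathcal K$ we have $\|y\|\le1/a$. By (3.5), an angle of $2\pi$ takes at most $C/(\xi a)$ steps. Over this angle, normalization changes a coordinate by a factor $1+O(\xi)$. Grouping the negligible coordinates according to $l$, we bound the sum of their squares by
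$$C\xi^{-1}a^{-3}e^{-1/(100\xi)}\le\xi a,$$
where we used (3.2). By (3.4), $h_k$ is then within a factor $1\pm\xi$ of a convex combination of $q_k$ and the eigenvalues of the nonzero, nonnegligible coordinates.

**STEP II: the descent.** We prove $h_k\le1.6q_k$ by induction along any complete descent. At its first step $q_k$ is close to $1$, and the bound is trivial.

At a later step $k$, consider a coordinate with $\zeta_i\ge\frac32q_k$. Let $l_i$ be the first step of the descent with $q_{l_i}\le\zeta_i$. By (3.3), it is not the initial step. Since $\sqrt q$ is $1$-Lipschitz, (3.5) and the induction hypothesis give $\sqrt{q_{l_i}}\ge(1-4\xi)\sqrt{\zeta_i}$. Therefore
$$2\xi\sum_{j=l_i}^{k-1}h_j\ge\sqrt{q_{l_i}}-\sqrt{q_k}\ge0.16\sqrt{\zeta_i}.$$
These steps satisfy $h_j\le1.6\zeta_i$, and $|1-x|\le e^{-x/4}$ on $[0,1.6]$. Hence $L_i(l_i,k)\le-N_i/50$, and the coordinate is negligible. Step I now gives $h_k\le\frac32(1+\xi)q_k\le1.6q_k$.

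At the last step of the descent we have $|\phi_k|\le4\xi q_k$, and so $q_k\le2a$. By (3.3), the preceding estimate then applies to every coordinate. This last step also contracts every coordinate. The ascent therefore starts at a step $k'$ with
$$0\le\phi_{k'}\le C\xi a,\qquad L_i(l_i,k')\le-N_i/50\quad\text{for all }i.$$

**STEP III: the ascent.** For $\zeta\in[a,1]$ we have the arcsine identity
$$\int_0^{\pi/2}\log\Big|1-\frac q\zeta\Big|\,\frac{d\phi}q=\frac\pi{2\sqrt a}\log\frac{1-\sqrt a}{1+\sqrt a}<0. \tag{A.4}$$
To verify it, substitute $\tan\phi=\sqrt a\tan\vartheta$. Then $d\phi/q=d\vartheta/\sqrt a$ and $1/q=a^{-1}\cos^2\vartheta+\sin^2\vartheta$. Write $|1-q/\zeta|=|1/q-1/\zeta|/(1/q)$. The mean of $\log|x+\cos2\vartheta|$ equals $-\log2$ for $|x|\le1$ and $\log\frac{x+\sqrt{x^2-1}}2$ for $x>1$, and (A.4) follows.

The integrand in (A.4) is first negative and then, possibly, positive. So its integral over any initial part of $[0,\pi/2]$ is nonpositive.

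We claim that $L_i(k',k)\le N_i/100$ for every $i$, up to and including the first step $k$ of the next descent. Suppose that this holds before step $k$. At each step $j$ with $k'\le j<k$, all coordinates are then negligible. Step I and Lemma 2.2 give
$$h_j=q(\phi)(1+O(\xi))\ \text{ on }[\phi_j,\phi_{j+1}],\qquad\int_{\phi_j}^{\phi_{j+1}}\frac{d\phi}{\xi q}=1+O(\xi).$$
Put $x=q(\phi)/\zeta_i$ and $\ell(x)=\log(|1-x|+C\xi x)$. Then
$$L_i(k',k)\le\frac1\xi\int_{\phi_{k'}}^{\phi_k}\big(\log|1-x|+\mathcal E(x)\big)\frac{d\phi}q,$$
where $\mathcal E(x)=\ell(x)+C\xi|\ell(x)|-\log|1-x|\ge0$.

The logarithm contributes at most $C\xi/\sqrt{\zeta_i}$ to the integral. Indeed, by the preceding observation, only the end pieces $[0,\phi_{k'}]$ and $[\frac\pi2,\frac\pi2+2\xi]$ need to be counted. They give at most $C\xi a/\zeta_i$ and $C\xi\log(1/\zeta_i)$.

For the error term we distinguish three ranges.

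- If $x\le\frac12$, then $\mathcal E\le C\xi x$ and $\phi\le C\sqrt{\zeta_i}$. The contribution is at most $C\xi/\sqrt{\zeta_i}$.
- If $x\ge\frac32$, then $\mathcal E\le C\xi\log(2x)$, $q\asymp\phi^2$ and $\phi\ge\sqrt{\zeta_i}$. The contribution is again at most $C\xi/\sqrt{\zeta_i}$.
- If $\frac12\le x\le\frac32$, then (3.3) gives $dq/d\phi=2\sqrt{(q-a)(1-q)}\ge c\sqrt{\zeta_i}$. Since $\int_{1/2}^{3/2}\mathcal E\,dx\le C\xi\log(1/\xi)$, the contribution is at most $C\xi\log(1/\xi)/\sqrt{\zeta_i}$.

Thus $L_i(k',k)\le C\xi\log(1/\xi)N_i\le N_i/100$, which proves the claim. In particular $h_k=q_k(1+O(\xi))$ throughout the ascent.

**STEP IV: the next descent.** It starts with $L_i(l_i,k)\le-N_i/100$ for every $i$. We have $\log|1-x|\le4x^{1/4}$ for $x>0$. So, while $\zeta_i$ is not awake, this descent adds at most $N_i/200$ to $L_i$, and coordinate $i$ remains negligible. Step I gives the last assertion of the lemma. ∎

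*Proof of Lemma 3.5.* Fix a descent covered by Lemma 3.4. For each $\zeta\in Z$ that wakes in it, let $\psi_\zeta$ be the value of $|\phi_k|$ at the first step at which $\zeta$ is awake. Then $\psi_\zeta\le\psi_{\zeta'}$ for $\zeta<\zeta'$. Let $\zeta^+$ be the next larger element of $Z\cup\{1\}$.

At the step $k$ at which $\zeta$ wakes, (3.5) gives
$$\zeta^{-1/4}\le C\sum_{l<k}(\phi_{l+1}-\phi_l)\,h_l^{-3/4}.$$
Only larger eigenvalues are awake before this step. Lemma 3.4 and the bound $q\ge c\phi^2$ therefore imply
$$\zeta^{-1/4}\le C\psi_\zeta^{-1/2}+C\min\Big\{\sum_{\zeta'\in Z,\ \zeta'>\zeta}\psi_{\zeta'}\zeta'^{-3/4},\ (\zeta^+)^{-3/4}\Big\}. \tag{A.5}$$
Put $Q_\zeta=\psi_\zeta/\sqrt\zeta$ and multiply by $\psi_\zeta^{1/2}$. This gives
$$Q_\zeta^{1/2}\le C+C\sum_{\zeta'>\zeta}Q_{\zeta'}^{3/2}.$$
Since $|Z|\le n$, induction from the largest eigenvalue yields $Q_\zeta\le C_n$.

By (3.5) and Lemmas 2.2 and 3.4, the number of steps in the turn is at most
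$$2+\frac C\xi\Big(\int_{-\pi/2}^{\pi/2}\frac{d\phi}q+\sum_\zeta\frac{\psi_\zeta}\zeta\Big)\le\frac{C_n}{\xi\sqrt a}.$$
The sum of these steps is of order $1/\xi$. Birkhoff's theorem completes the proof. ∎

*Proof of Lemma 3.6.* Each event $\{y_i=0\}$ is forward invariant, so it has probability $0$ or $1$. Thus almost all orbits have the same set $Z$. Define
$$\mathbb P(S)=\frac{\mathbb E[h\mathbf 1_S]}{\mathbb Eh},\qquad F(x)=\mathbb P(h\le x),\qquad\delta=a^{1/8}<1.$$
The hypothesis gives $\xi\le Ca\delta^3$. By (3.5), $\mathbb P(S)$ is comparable to the long-run proportion of the angle swept by the steps in $S$. Hence the bound $h\le1.6q$ gives
$$\mathbb P(q\le x)\le C\sqrt x .$$
Call a step *free* if $h>q/2$, and *resonant* if $|h/\zeta-2|\le\delta$ for some $\zeta\in Z$.

**STEP I: steps of neither kind have $\mathbb P$-measure at most $C\delta$.** Let $w=e+y\in\mathcal K$. Let $w'=(I-hA^{-1})w=e'+y'$, and let $h'$ be the step at $w'$.

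We have $\langle Aw',w\rangle=0$, and $A$ is symmetric on the stiff space. Therefore
$$\langle w',Aw\rangle=\langle w',Aw\rangle-\langle Aw',w\rangle=\frac2\xi\langle e',Je\rangle=2h(1+O(\xi)).$$
Put $D=h^2\|w\|^2$ and $D'=h'^2\|w'\|^2$. Using $hw=Aw-Aw'$, we get
$$\|hw+h'w'\|^2=D-D'+4hh'+O(\xi h).$$
The first block contributes $(h+h')^2+O(\xi h)$ to the left side. Hence
$$\rho^2:=(h-h')^2+\|hy+h'y'\|^2=D-D'+O(\xi h). \tag{A.6}$$

The Cauchy–Schwarz inequality gives $D\le q^2+\|Ay\|^2\le3$. So $D'$ differs by $O(\xi^2h)$ from the value of $D$ at the next normalized point. By invariance, $\mathbb E\rho^2\le C\xi\,\mathbb Eh$. As $h\ge a$,
$$\mathbb P(\rho>\delta h/4)\le\frac{C\xi}{a\delta^2}\le C\delta .$$

Now suppose that $\rho\le\delta h/4$ and that the step is not free. Then $\|y\|\ge1$ by (3.4). The coordinates of $hy+h'y'$ are $(h+h'-hh'/\zeta_i)y_i$, so some $\zeta\in Z$ satisfies $|h+h'-hh'/\zeta|\le\rho$. It follows that $h'|2-h/\zeta|\le2\rho$. Since $h'\ge3h/4$, the step is resonant.

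**STEP II: $F(\zeta)\le C\zeta^{1/8}$ for $\zeta\in Z$.** By Poincaré recurrence, a coordinate that is almost surely nonzero does not tend to zero. Birkhoff's theorem and Lemma 2.2 then give
$$\mathbb E\log|1-h/\zeta|\ge\mathbb E\log\|e'\|\ge-C\xi^2\,\mathbb Eh.$$
With $\chi(x)=x^{-1}\log|1-x|$, this implies
$$\int\chi(h/\zeta)\,d\mathbb P\ge-C\xi^2. \tag{A.7}$$
We have $\chi\le-1$ on $(0,1]$ and $\chi\le\delta$ on $(1,2+\delta]$. For all $x>1$ we have $\chi(x)\le\min\{x^{-1/2},4x^{-3/4}\}$.

Relabel $Z$ as $\zeta_1>\zeta_2>\cdots$, and put $\zeta_0=1$. Apply (A.7) to $\zeta_j$, and consider the steps with $\zeta_j<h\le\zeta_{j-1}$.

- The free steps contribute at most $C\sqrt{\zeta_j}$. This follows by summing over dyadic ranges of $h$, since $\mathbb P(\text{free},\,h\le x)\le C\sqrt x$.
- A resonant step belongs to an eigenvalue smaller than $h$, hence at most $\zeta_j$. So $h\le(2+\delta)\zeta_j$, and these steps contribute at most $\delta$.
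- The other steps contribute at most $C\delta$, by Step I.

Thus, for an absolute constant $C_1$,
$$F(\zeta_j)\le C_1\delta+C_1\sqrt{\zeta_j}+\int_{h>\zeta_{j-1}}\sqrt{\zeta_j/h}\;d\mathbb P .$$
Define
$$U_j=F(\zeta_j)-C_1\delta,\qquad V_j=\sqrt{\zeta_j}\Big(C_1+\int_{h>\zeta_j}h^{-1/2}d\mathbb P\Big),\qquad\tau_j=\sqrt{\zeta_j/\zeta_{j-1}}.$$
Then
$$U_j\le\min\{U_{j-1},\tau_jV_{j-1}\},\qquad U_j+V_j\le U_{j-1}+\tau_jV_{j-1}.$$

For $U,V>0$ and $0<\tau\le1$ we have
$$\min\{U,\tau V\}\,(U+\tau V)\le\sqrt\tau\,U(U+V).$$
Indeed, if $U\le\tau V$, then $U+\tau V\le\sqrt\tau(U+V)$. If $U>\tau V$, the left side is at most $2\tau UV$, while $U+V\ge2\sqrt\tau V$.

As long as $U_j>0$, iteration of this inequality gives
$$U_j^2\le U_j(U_j+V_j)\le(1+C_1)\,\zeta_j^{1/4}.$$
Since $\delta\le\zeta_j^{1/8}$, the claim of this step follows.

**STEP III: $F(x)\le Cx^{1/24}$ on $[a,1]$.** Fix a large absolute constant $C_2$. We may assume that $C_2x^{1/3}\le1$. If $Z$ meets $(2x,C_2x^{1/3})$, the bound follows from Step II.

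Otherwise, let $\zeta$ be the largest element of $Z$ not exceeding $2x$, if there is one. Then $\zeta^+\ge C_2(\zeta/2)^{1/3}$. For large $C_2$, the last term in (A.5) is at most $\frac12\zeta^{-1/4}$. Hence $\psi_\zeta\le C\sqrt x$ in every descent in which $\zeta$ wakes. By Lemma 3.4, a step with $h\le x$ either has $q\le2x$ or occurs while $\zeta$ is awake. In both cases $q\le Cx$, and so $F(x)\le C\sqrt x$.

Finally,
$$\frac1{\mathbb Eh}=\int\frac{d\mathbb P}h=1+\int_a^1\frac{F(x)}{x^2}\,dx\le C\,a^{-23/24}.\qquad∎$$

## References

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.

[2] J. M. Altschuler and P. A. Parrilo, *Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule*, preprint, 2024.

[3] D. Applegate, O. Hinder, H. Lu and M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*, Math. Program., 201 (2023), pp. 133–184.

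[4] P. Chen, J. Huang and X. Zhang, *A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration*, Inverse Problems, 29 (2013), 025011.

[5] G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968), pp. 57–76.

[6] B. He, L.-Z. Liao and X. Wang, *Proximal-like contraction methods for monotone variational inequalities in a unified framework, I and II*, Comput. Optim. Appl., 51 (2012), pp. 649–679 and 681–708.

[7] Y. He, *The worst-case root-convergence factor of GMRES(1)*, arXiv:2501.10248.

[8] Z. Li and M. Yan, *A primal-dual algorithm with optimal stepsizes and its application in decentralized consensus optimization*, arXiv:1711.06785.

[9] I. Loris and C. Verhoeven, *On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty*, Inverse Problems, 27 (2011), 125007.

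[10] L. Pronzato and A. Zhigljavsky, *Gradient algorithms for quadratic optimization with fast convergence rates*, Comput. Optim. Appl., 50 (2011), pp. 597–617.

[11] D. Young, *On Richardson's method for solving linear systems with positive definite matrices*, J. Math. and Phys., 32 (1953), pp. 243–255.

[12] Y.-N. Zhu and X. Zhang, *Two modified schemes for the primal dual fixed point method*, CSIAM Trans. Appl. Math., 2 (2021).

[13] *Asymptotic convergence of nonlinear GMRES: sharp rates and irregular residual behavior*, arXiv:2612.47292, Section 4.1.
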